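# Exponential Multistability and Stable Computation in a Two-Oscillator Phase Model with Large Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Al-Darabsah and Campbell showed that two identical phase oscillators, coupled symmetrically with a large delay, can have several stable phase-locked solutions. We show how much further multistability can go without this symmetry. For any pair with unequal natural frequencies or unequal positive coupling strengths, we construct a smooth interaction function, independent of the delay, for which the number of stable drifting periodic solutions grows at least exponentially with the delay. More generally, for any two-input rule on a finite alphabet, a suitable interaction function makes the pair run a feedback shift register with that rule. The register has length proportional to the delay, and each of its orbits is carried by an exponentially stable solution. This holds for all sufficiently large delays and all phase shifts. As applications we obtain stable solutions with exponentially long periods, and exponential multistability for three identical oscillators in a line. The interaction functions are specially designed and are not analytic.

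## 1 Introduction

When limit cycle oscillators are coupled with strength $\epsilon\ll1$ and delay of order $1/\epsilon$, the delay survives in the phase reduction [1]. For two nearly identical oscillators one obtains

$$
\begin{aligned}
\varphi_1'(t)&=\omega_1+K_1H\big(\varphi_2(t-\eta)-\varphi_1(t)-\zeta\big),\\
\varphi_2'(t)&=\omega_2+K_2H\big(\varphi_1(t-\eta)-\varphi_2(t)-\zeta\big).
\end{aligned}\tag{1}
$$

Here $H$ is $2\pi$-periodic, $\eta$ is the delay in slow time and $\zeta$ is a phase shift. We assume throughout that $K_1,K_2>0$.

Schuster and Wagner [2] found coexisting phase-locked solutions for sine coupling. Al-Darabsah and Campbell [3] treated a general $H$ in the symmetric case $(\omega_1,K_1)=(\omega_2,K_2)$. They proved that the characteristic equation of a phase-locked solution has no nonzero imaginary roots, and they gave explicit stability conditions. Jolly et al. [4] recently computed basins of attraction for this pair and considered larger networks. Multistability of this kind comes from the reappearance of solution branches, which produces a number of solutions linear in the delay [5].

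Faster growth is known in other models. Delayed neural feedback loops can store many spike patterns [6]. The closest result to ours is that of Klinshov et al. [7, 8], who obtained exponentially many periodic solutions for an oscillator with delayed instantaneous pulses. Their mechanism needs a resetting curve steep enough to reverse the order of phases. As they point out, a one-dimensional phase driven by pulses of finite duration cannot do this. Their mechanism is therefore unavailable in (1).

Differential equations are also known to simulate Turing machines, with the tape stored in the digits or the size of a real variable [9, 10]. A delay equation can emulate a network of maps when it has several delays and externally modulated feedback [11]. By contrast, (1) is autonomous, has one delay, and consists of two phases which interact only through their differences.

Our goal is to show that (1) is nevertheless capable of both exponential multistability and computation. Let $a\ge2$, let $f:\{1,\dots,a\}^2\to\{1,\dots,a\}$, and consider the feedback shift register

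$$
\alpha_{j+7\nu+4}=f(\alpha_{j+2\nu+1},\alpha_j),\qquad j\ge0,\tag{2}
$$

where $\nu$ is a positive integer and the first $7\nu+4$ letters are arbitrary.

A *translate* of a solution $\varphi$ of (1) is a solution $\varphi(t+t_0)+(\chi,\chi)$, with phases taken modulo $2\pi$. We call $\varphi$ *exponentially stable* if every sufficiently small perturbation of its history, of size $\delta$ in the supremum norm, gives a solution within $O(\delta e^{-\lambda t})$ of a translate with $t_0,\chi=O(\delta)$. Here $\lambda>0$, and the constants may depend on $\varphi$ and $\eta$. We call $\varphi$ a *drifting periodic solution with $J$ slips* if $J\ge1$ and, for some $\Pi>0$ and $\chi$,

$$
\varphi(t+\Pi)=\varphi(t)+(\chi,\chi\pm2\pi J).
$$

**Theorem 1.1.** *Suppose $(\omega_1,K_1)\neq(\omega_2,K_2)$. For every rule $f$ there are a $2\pi$-periodic $C^\infty$ function $H$ and constants $\beta,\eta_0>0$ with the following property. For all $\eta\ge\eta_0$ and all $\zeta$, there is an integer $\nu=\beta\eta+O(1)$ such that:*

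1. *Every solution of (2) is carried by an exponentially stable solution of (1), in the sense that for all large $j$ the letters $\alpha_j$ can be read off from its successive phase slips.*
2. *Every cycle of (2) of least period $J$ is carried by an exponentially stable drifting periodic solution whose least number of slips is $J$. Different cycles give solutions which are not translates of each other.*

*The constant $\beta$ has a positive lower bound depending only on the $\omega_i$ and $K_i$.*

The asymmetry assumption cannot be removed, since the symmetric model has no drifting periodic solutions (Proposition 2.1).

We borrow three general ideas. Treating the delay interval as a spatial direction goes back to [12]. Nonlinearities that are constant or nearly constant on intervals are a familiar way to control a delay equation, see e.g. [13]. Adjusting the frequency to fit the delay is in the spirit of [5].

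In Section 2 we treat the symmetric case and normalize the model. In Section 3 we run the register on a recursion built from order-preserving phase resets. In Section 4 we realize this recursion exactly in (1), and in Section 5 we prove stability and complete the proof of Theorem 1.1. Section 6 contains applications, and Section 7 discusses the scope of the results.

## 2 Phase Model

The following elementary observation is included for comparison. The equations in its proof are of the type studied by Cooke and Yorke [14].

**Proposition 2.1.** *If $(\omega_1,K_1)=(\omega_2,K_2)$ and $H\in C^1$, then every solution of (1) satisfies $\varphi_1'-\varphi_2'\to0$ and $\varphi_i''\to0$. In particular there are no drifting periodic solutions.*

*Proof.* Absorb $\omega_i,K_i$ into $H$ and put $x_i=\varphi_j(t-\eta)-\varphi_i(t)-\zeta$, where $j\ne i$. For $t>\eta$,

$$
x_i'=H(x_j(t-\eta))-H(x_i(t)).
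$$

If $G'=H$, then

$$
\frac{d}{dt}\sum_{i}\Big(G(x_i)+\frac12\int_{t-\eta}^tH(x_i)^2\Big)=-\frac12\sum_i (x_i')^2 .
$$

The function $G$ is linear plus periodic, and $x_1+x_2=-2\zeta-\int_{t-\eta}^t(\varphi_1'+\varphi_2')$ is bounded. Hence the differentiated quantity is bounded and $x_i'\in L^2$. Since $x_i'$ is Lipschitz, it tends to zero. Both limits follow. ∎

From now on assume $(\omega_1,K_1)\neq(\omega_2,K_2)$. Choose a constant $H_0$ such that

$$
\Delta:=\omega_2-\omega_1+(K_2-K_1)H_0\ne0,
$$

and label the oscillators so that $\Delta>0$. Given a function $h$ of any period $\Lambda$, put

$$
H(\phi)=H_0+\frac{\Delta}{K_1}\,h\Big(\frac{\Lambda\phi}{2\pi}\Big).
$$

Subtract $(\omega_1+K_1H_0)t$ from both phases, multiply the phases by $\Lambda/2\pi$, and multiply time by $\Delta\Lambda/2\pi$. With $\kappa=K_2/K_1$, this gives

$$
u'=h\big(v(t-\eta)-u-\zeta\big),\qquad v'=1+\kappa h\big(u(t-\eta)-v-\zeta\big).\tag{3}
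$$

The delay in (3) is $\Delta\Lambda/2\pi$ times the original one. The value of $\zeta$ has also changed, which is harmless because we treat every $\zeta$.

Finally put $w(t)=u(t+\eta)$. For any integer $n$, system (3) becomes

$$
\begin{aligned}
w'&=h(x), & x(t)&=v(t)-w(t)-\zeta,\\
v'&=1+\kappa h(-Y), & Y(t)&=v(t)-w(t-2\eta)+\zeta+n\Lambda .
\end{aligned}\tag{4}
$$

Solutions of (3) and (4) correspond after a finite initial time, so it suffices to work with (4).

## 3 A Phase Resetting Recursion

Let $M=14\nu+8$. We will reduce (4) to

$$
p_m=p_{m-M}+c-\Psi_m(d_m),\qquad d_m=p_{m-M}-p_{m-1}+c,\tag{5}
$$

where $c$ is a constant and $\Psi_m$ depends only on $m$ modulo $14$. The map $p_{m-1}\mapsto p_m$ will come from a scalar differential equation, so $\Psi_m$ must be increasing. In this section we show that (5) can run the register despite this restriction.

### 3.1 Nondecreasing resets

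**Proposition 3.1.** *There are $\varsigma>0$, finite sets $\mathcal D_m\subset[-\frac14,\frac14]$ and nondecreasing maps $\psi_m:\mathcal D_m\to[-\frac14,\frac14]$, depending only on $f$ and on $m$ modulo $14$, with the following property. For every $\nu$ and every solution of (2) there is a sequence $(P_m)_{m\in\mathbb Z}$, vanishing for large negative $m$, such that:*

1. *For all large $m$, $D_m:=P_{m-M}-P_{m-1}\in\mathcal D_m$ and $P_m=P_{m-M}-\psi_m(D_m)$.*
2. *$D_{14j+M}=\varsigma\alpha_j$ for $j\ge0$.*
3. *The sums $g_m=\sum_{k\ge0}P_{m-kM}$ are bounded by a constant depending only on $f$.*

*Proof.* Since $M\equiv8\pmod{14}$, each even integer is uniquely of the form $14j+iM$ with $0\le i\le6$. Each odd integer is uniquely of the form $14j+iM+M-1$. Write

$$
X_i(j)=P_{14j+iM},\qquad Z_i(j)=P_{14j+iM+M-1}.
$$

Using the same notation for $i=7$, we have $X_7(j)=X_0(j+7\nu+4)$, and likewise for $Z$.

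Set these numbers to zero for $j<0$ and $0\le i\le 6$. For $j\ge0$ put

$$
\alpha=\alpha_j,\quad \alpha'=\alpha_{j+2\nu+1},\quad \alpha^+=f(\alpha',\alpha),\quad y=\frac{\alpha-a\alpha'}2,\quad\theta=\frac1{2a},
$$

and use the following table. Its last column is consistent with (2).

| $i$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $X_i(j)$ | $\alpha$ | $\alpha$ | $\alpha$ | $y$ | $-y$ | $\theta\alpha^+$ | $-(3+\theta)\alpha^+$ | $\alpha^+$ |
| $Z_i(j)$ | $0$ | $a\alpha'$ | $-a\alpha'$ | $0$ | $0$ | $0$ | $0$ | $0$ |

If $P_m=X_{i+1}(j)$, then $P_{m-M}=X_i(j)$ and $P_{m-1}=Z_i(j)$. As a function of $D=X_i-Z_i$, the decrement $X_i-X_{i+1}$ for $i=0,\dots,6$ is

$$
0,\quad 0,\quad \tfrac12D,\quad 2D,\quad D-\theta\alpha^+,\quad \tfrac{3+2\theta}{\theta}D,\quad \tfrac{4+\theta}{3+\theta}D .
$$

For $i=4$, the value $D=-y$ determines $(\alpha,\alpha')$, and hence $\alpha^+$. Distinct values of $D$ differ by at least $\frac12$, while values of $\theta\alpha^+$ differ by less than $\frac12$. Thus all seven functions are well defined and nondecreasing.

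If $P_m=Z_{i+1}(j)$, then $P_{m-M}=Z_i(j)$ and $P_{m-1}=X_i(j+2\nu+1)$, because $2(M-1)=14(2\nu+1)$. For $i\le2$ we therefore have $P_{m-1}=\alpha'$. As a function of $D=P_{m-M}-P_{m-1}$, the decrement $Z_i-Z_{i+1}$ is

$$
aD,\quad \tfrac{2a}{a-1}D,\quad \tfrac a{a+1}D,\quad0,\quad0,\quad0,\quad0 .
$$

These functions are also nondecreasing. The fourteen cases correspond to the fourteen residues of $m$, and in each case $D$ ranges over a finite set independent of $\nu$.

Finally, $\sum_{i=0}^6Z_i(j)=0$ and $\sum_{i=0}^6X_i(j)=3\alpha_j-3\alpha_{j+7\nu+4}$. So the sums $g_m$ telescope and are uniformly bounded. Multiplying the table by a small $\varsigma$ completes the proof. ∎

### 3.2 Strictly increasing resets

Fix $r\in(0,\frac18)$ such that the points of each $\mathcal D_m$ are more than $4r$ apart. For $q\in(0,\frac12)$ we can choose smooth maps $\Psi_m:[-1,1]\to[-1,1]$ with $\Psi_m'>0$ and

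$$
\Psi_m(d)=\psi_m(D)+qd\qquad\text{for } |d-D|\le2r,\quad D\in\mathcal D_m.\tag{6}
$$

The term $qd$ introduces an error at every step. We use property 3 of Proposition 3.1 to show that these errors never corrupt a letter, however long the register is.

**Proposition 3.2.** *There is $q$, depending only on $f$, such that the following holds. Given $c_0$, for all sufficiently large $\nu$, all $|c|\le c_0$ and every solution of (2), the recursion (5) has a solution, defined for all large $m$, with*

$$
|d_m-D_m|\le r/2.\tag{7}
$$

*If $(\alpha_j)$ has period $J$, this solution can be chosen on all of $\mathbb Z$ with $p_{m+14J}-p_m$ constant, where $D_m$ is extended periodically from large $m$.*

*Proof.* Under (7), recursion (5) reads

$$
p_m=(1-q)(p_{m-M}+c)+q\,p_{m-1}-\psi_m(D_m).\tag{8}
$$

It suffices to find a solution of this linear recursion satisfying (7).

On sequences vanishing for large negative $m$, define

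$$
(Se)_m=e_{m-1},\qquad \nabla=S^M-S,\qquad Q=(1-q)S^M+qS.
$$

Then $1-Q$ has inverse $\sum_kQ^k$, the sum being finite at each index. Define $e$ by $(1-Q)e=-q\nabla P$, and put

$$
p_m=P_m+e_m+\frac{(1-q)c}{(1-q)M+q}\,m.
$$

This solves (8) for large $m$, and

$$
d_m-D_m=(\nabla e)_m+\frac{c}{(1-q)M+q}.\tag{9}
$$

Since $P=(1-S^M)g=(1-Q)g-q\nabla g$, we have

$$
\nabla e=-q\nabla^2g+q^2\sum_{k\ge0}\nabla^3Q^kg.\tag{10}
$$

Let $b_{k,l}=\binom kl q^l(1-q)^{k-l}$. Then

$$
\nabla Q^k=\sum_l(b_{k,l}-b_{k,l-1})\,S^{M(k+1-l)+l}.
$$

The binomial distribution is unimodal, and its largest term is at most $C(1+qk)^{-1/2}$. Here and below $C$ denotes absolute constants. In the operator norm on bounded sequences, therefore,

$$
\|\nabla Q^k\|\le C(1+qk)^{-1/2},\qquad 
\|\nabla^3Q^k\|\le\|\nabla Q^{\lfloor k/3\rfloor}\|^3\le C(1+qk)^{-3/2}.
$$

The last bound sums to at most $C/q$. Thus (10) gives $\|\nabla e\|_\infty\le Cq\|g\|_\infty$, uniformly in $M$. Fix $q$ so that this is at most $r/4$. For large $\nu$, (9) then gives (7).

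For the periodic case, note that a difference of two solutions of (8) satisfies

$$
\tilde e_m=(1-q)\tilde e_{m-M}+q\,\tilde e_{m-1}.\tag{11}
$$

The companion matrix of (11) is stochastic and primitive. Hence $\tilde e_m$ stays within the range of its $M$ initial values and converges exponentially to a constant. In particular, the only characteristic root on the unit circle is the simple root $1$.

With $14J$-periodic forcing, (8) therefore has a solution on $\mathbb Z$ which is linear plus $14J$-periodic. Its difference from the solution above tends to a constant, so by periodicity it also satisfies (7). ∎

We now fix $q$ and the maps $\Psi_m$.

## 4 The Interaction Function

The function $h$ will vanish outside fourteen widely spaced intervals per period. When $x$ crosses one of them, $w$ makes a brief movement. After a time $2\eta$ this movement reaches the equation for $v$, just as $-Y$ crosses another such interval. We first design one of these encounters.

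### 4.1 A single encounter

**Proposition 4.1.** *There are smooth compactly supported functions $h_j$, $j\in\mathbb Z/14\mathbb Z$, with maximum $\frac12$ and minimum $-\frac3{4\kappa}$, and constants $E^-,E^+,R$, such that:*

1. *The solution of $\xi_i'=1-h_i(\xi_i)$ with $\xi_i(-R)=-R$ satisfies $\xi_i(R)=R-U_i$, where $U:=\sum_iU_i\ne0$.*
2. *For all $i,j$ and $\operatorname{dist}(d,\mathcal D_j)\le r$, the solution of*
$$
Y'=1+\kappa h_j(-Y)-h_i(\xi_i)\tag{12}
$$
*with $Y-\xi_i=E^-+d$ at $t=-R$ has $Y-\xi_i=E^++\Psi_j(d)$ at $t=R$.*
3. *At $t=-R$, the points $\xi_i$ and $Y$ lie strictly to the left of $\operatorname{supp}h_i$ and $-\operatorname{supp}h_j$, respectively. At $t=R$ they lie strictly to the right.*

*Proof.* We take $h_j=A+B_j$, where $A\ge0$ produces a pulse and $B_j\le0$ responds to it.

*The response.* Choose $V_0\in(0,\frac12)$ with $V_0\Psi_j'<\frac12$ for all $j$. Choose smooth $V_j:[-2,6]\to(0,\frac12)$ with

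$$
V_j=V_0\ \text{ on }[-2,2],\qquad V_j(5+\Psi_j(d))=V_0\Psi_j'(d)\ \text{ for }|d|\le1 .
$$

By differentiation, $\int_d^{5+\Psi_j(d)}d\sigma/V_j$ is independent of $d\in[-1,1]$. By lowering $V_j$ on $(2,4)$, we make it equal to the same number $T$ for all $j$. Thus the time-$T$ map of $\sigma'=V_j(\sigma)$ sends $d$ to $5+\Psi_j(d)$.

Let $L$ be large. Extend $z_j=2(1-V_j)$ to a smooth function $\mathbb R\to[1,4]$ which equals $1$ outside $(-3,L)$, attains the value $4$, and satisfies $\int_{-3}^Ld\sigma/z_j=L/3$. This is possible because $\frac14<\frac13<1$. Define $Y_j$ and $B_j$ by

$$
Y_j'=1/z_j,\qquad Y_j(\sigma)=\sigma-2L\ \ (\sigma\le-3),\qquad \kappa B_j(-Y_j(\sigma))=1/z_j(\sigma)-1 .
$$

Then $\operatorname{supp}B_j\subset[\frac53L+3,\,2L+3]$. Put $E^-=-2L$.

*The pulse.* Let $r'=qr/2$. Smooth the function $\frac12\mathbf 1_{[0,T]}$ on $[-r',r']$ and $[T-r',T+r']$, preserving its integral over each interval, to get $b:\mathbb R\to[0,\frac12]$. Define $A$ by

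$$
A\Big(t-\int_{-\infty}^tb\Big)=b(t).
$$

Then $\operatorname{supp}A\subset[-1,T/2+1]$. For large $L$ this is disjoint from the supports of the $B_j$. Until $\xi_i$ reaches $\operatorname{supp}B_i$, we have $\xi_i=t-\int_{-\infty}^tb$ and $h_i(\xi_i)=b(t)$.

*The encounter.* Write $Y=Y_j(\sigma)$. While $\sigma\le L$ and $\xi_i<\frac53L$, equation (12) becomes

$$
\sigma'=1-b(t)z_j(\sigma),\qquad \sigma=t+d\ \text{ for }t\le-r'.
$$

With the unsmoothed pulse, the solution after the pulse would be $\sigma=t-T+5+\Psi_j(d)$. Smoothing does not change this. Indeed, $z_j$ is constant within distance $qr$ of both $d$ and $5+\Psi_j(d)$, the latter by (6). The solution stays in these neighbourhoods during the two smoothing intervals, so its displacement there depends only on the integral of $b$.

When $\sigma=L$, we have $\xi_i=L+T/2-5-\Psi_j(d)$, which is less than $\frac53L$ for large $L$. At that time

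$$
Y-\xi_i=2-\tfrac12T-\tfrac83L+\Psi_j(d).
$$

Since $(Y-\xi_i)'=\kappa h_j(-Y)$, this difference stays constant until $-Y$ reaches $\operatorname{supp}A$. When $\xi_i=2L+3$, we still have

$$
Y\le6-\tfrac12T-\tfrac23L<-\tfrac12T-1.
$$

So $\xi_i$ has left $\operatorname{supp}h_i$ before $-Y$ enters $\operatorname{supp}A$. That last crossing therefore adds the constant $\int\kappa A/(1+\kappa A)$ to $Y-\xi_i$. This proves parts 2 and 3 for large $R$.

Finally,

$$
U_i=\frac T2+\int\frac{B_i}{1-B_i},\qquad \kappa\int|B_i|=\int_{-3}^L\Big(1-\frac1{z_i}\Big)\frac{d\sigma}{z_i}\ge\frac L6 .
$$

As $|B_i|\le 3/(4\kappa)$, every $U_i$ is negative if $L$ is large. ∎

### 4.2 Exact reduction

For a large spacing $s$, define

$$
h(x)=\sum_{m\in\mathbb Z}h_{-m}(x-ms),\qquad\Lambda=14s,\qquad \mu=E^--E^+ .
$$

Given $\eta$ and $\zeta$, choose integers $\nu,n$ such that, with $M=14\nu+8$,

$$
\big|Ms+\nu U+2\zeta+n\Lambda-\tfrac s2\big|\le|U|.\tag{13}
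$$

Since $Ms\equiv8s\pmod\Lambda$ and $U\ne0$, an admissible $\nu$ occurs among any $\lceil\Lambda/|U|\rceil+2$ consecutive integers. We may therefore also require that

$$
\nu-\frac{2\eta}{\Lambda+U+14\mu}\quad\text{is bounded uniformly in }\eta,\zeta.\tag{14}
$$

Put

$$
c=2\eta+2\zeta+n\Lambda-\mu(M-1)-E^-.
$$

By (13) and (14), $c$ is bounded uniformly in $\eta$ and $\zeta$. So, once $s$ is fixed, Proposition 3.2 applies for all large $\eta$.

Given a sequence $(p_m)$ and any $w_0$, define $w_m$ by $w_{m+1}-w_m=U_{-m}$, and put

$$
t_m=ms+w_m+\zeta+\mu(m-M)+p_{m-M},\qquad I_m=[t_m-R,\,t_m+R],\qquad I_m'=I_m+2\eta .
$$

**Proposition 4.2.** *The spacing $s$ can be fixed, independently of $\eta$ and $\zeta$, so that the following holds. If $(p_m)$ solves (5) with $\operatorname{dist}(d_m,\mathcal D_m)\le r$ for all large $m$, then (4) has a solution for all large $t$ with*

$$
w=w_m\ \text{ between } I_{m-1}\text{ and }I_m,\qquad v=t-\mu m-p_m\ \text{ between } I'_m\text{ and }I'_{m+1}.\tag{15}
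$$

*If the assumption holds for all $m\in\mathbb Z$, the solution is defined for all $t$.*

*Proof.* In this proof $O(1)$ is independent of $s,\eta,\zeta$. By (5), $p_m-p_{m-1}=d_m-\Psi_m(d_m)=O(1)$, so $t_{m+1}-t_m=s+O(1)$. Also, by the definition of $c$ and (13),

$$
\begin{aligned}
t_{m+M}-t_m-2\eta&=Ms+(w_{m+M}-w_m)+\mu M+c-\Psi_m(d_m)-2\eta\\
&=Ms+\nu U+2\zeta+n\Lambda+O(1)=\tfrac s2+O(1).
\end{aligned}
$$

For large $s$ the windows are thus disjoint, and they alternate in the order $I_{m+M-1},\ I_m',\ I_{m+M}$. We also take $s$ so large that only one summand of $h$ matters in each window, and that $0<\Lambda+U+14\mu\le2\Lambda$.

We now fill in the windows by solving (4) and check that the pieces match (15).

On $I_m$ we have $v=t-\mu(m-M)-p_{m-M}$. At its left endpoint $x=ms-R$. Hence $x=ms+\xi_{-m}(t-t_m)$ on $I_m$, and $w$ changes by $U_{-m}$, as required.

On $I_m'$ we have $Y'=1+\kappa h(-Y)-h(x(t-2\eta))$. After subtracting $ms$ from $Y$ and $x$, this is (12) with $i=-m$ and $j=m$. Moreover,

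$$
Y(t)-x(t-2\eta)=v(t)-v(t-2\eta)+2\zeta+n\Lambda .\tag{16}
$$

At the left endpoint of $I_m'$, (15) and the definition of $c$ show that (16) equals $E^-+d_m$. By Proposition 4.1, it equals $E^++\Psi_m(d_m)$ at the right endpoint. The value required there by (15) is $E^++p_{m-M}+c-p_m$. The two agree by (5).

Between consecutive windows $I_m$ we have $x'=v'\ge\frac14$. Between consecutive windows $I'_m$ we have $Y'=1$. By part 3 of Proposition 4.1, $x$ and $-Y$ avoid $\operatorname{supp}h$ on these respective intervals. Hence (15) solves (4) there. ∎

## 5 Stability

**Proposition 5.1.** *If $(p_m)$ satisfies (5) and (7), the solution given by Proposition 4.2 is exponentially stable.*

*Proof.* Let $(\tilde v,\tilde w)$ be a solution whose history at some time is $\delta$-close to that of $(v,w)$. The two solutions remain $O(\delta)$-close on a fixed time interval long enough to contain $2M+2$ windows of each kind.

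On that interval, $x$ has positive distance from $\operatorname{supp}h$ outside the $I_m$, and so does $-Y$ outside the $I_m'$. Thus, for small $\delta$, the function $\tilde w$ is constant between the $I_m$, and $\tilde v-t$ is constant between the $I_m'$. This defines $\tilde w_m=w_m+O(\delta)$ and $\tilde p_m=p_m+O(\delta)$ as in (15), together with the corresponding times $\tilde t_m$.

Since $\tilde v'=1$ on $I_m$, we have exactly $\tilde x=ms+\xi_{-m}(t-\tilde t_m)$ there. In particular $\tilde w_{m+1}-\tilde w_m=U_{-m}$. So, after a finite time, an arbitrary small perturbation has a history of precisely the form constructed in Proposition 4.2.

Now apply the calculation in that proposition to successive windows. By uniqueness, the perturbed solution keeps this form, with $\tilde p_m$ given by (5), for as long as $|\tilde d_m-D_m|\le r$. During this time $\tilde p_m-p_m$ satisfies (11), so it remains $O(\delta)$. By (7) and induction, the condition $|\tilde d_m-D_m|\le r$ never fails.

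Consequently $\tilde w_m-w_m$ is a constant $\chi_1=O(\delta)$, and $\tilde p_m-p_m$ converges to a constant $\chi_2=O(\delta)$, with an exponentially decaying error proportional to $\delta$. Within the windows the solution is a uniformly Lipschitz function of these parameters. Hence $(\tilde v,\tilde w)$ converges at the required rate to the translate

$$
(v,w)(t-\chi_1-\chi_2)+(\chi_1,\chi_1).\qquad∎
$$

*Proof of Theorem 1.1.* Propositions 3.2, 4.2 and 5.1 give an exponentially stable solution for each solution of (2).

The letters are read as follows. The function $x$ is strictly increasing, and one slip increases it by $\Lambda$. Once in each slip, $x(t-2\eta)\equiv8s-R\pmod\Lambda$. This happens at the left endpoint of $I'_m$ with $m=14j+M$. At that time $Y(t)-x(t-2\eta)-E^-$ is within $r/2$ of $\varsigma\alpha_j$ modulo $\Lambda$, which determines $\alpha_j$. This proves part 1.

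For a cycle of least period $J$, take $p_{m+14J}-p_m$ constant. Then $\Pi=t_{m+14J}-t_m$ is constant, and

$$
w(t+\Pi)=w(t)+JU,\qquad v(t+\Pi)=v(t)+JU+J\Lambda .
$$

So the solution is drifting periodic with $J$ slips. Passing to a translate changes the sequence of letters only by a shift. Hence no smaller number of slips is possible, and different cycles give solutions which are not translates. This proves part 2.

In the original time units, (14) gives $\nu=\beta\eta+O(1)$ with $\beta\ge\Delta/2\pi$. ∎

## 6 Applications

### 6.1 Exponentially many stable solutions

**Corollary 6.1.** *Suppose $(\omega_1,K_1)\ne(\omega_2,K_2)$. For every $\gamma>0$ there is a smooth $H$ such that, for all large $\eta$ and all $\zeta$, system (1) has at least $e^{\gamma\eta}$ exponentially stable drifting periodic solutions, no two of which are translates.*

*Proof.* Take $f(\alpha',\alpha)=\alpha$. Then (2) has at least $a^{7\nu+4}/(7\nu+4)$ cycles. Since $\beta\ge\Delta/2\pi$ regardless of $a$, it suffices to take $a$ large. ∎

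**Remark 6.1.** These solutions coexist with stable phase-locked ones. By Sard's theorem, $(\frac14,\frac12)$ contains an interval of common regular values $\omega$ of $h$ and $1+\kappa h$. On a subinterval, choose smooth branches with $h(x_1(\omega))=\omega=1+\kappa h(x_2(\omega))$ and $h'(x_i)>0$. These give a phase-locked solution of (3) whenever

$$
x_1(\omega)+x_2(\omega)+2\omega\eta+2\zeta\in\Lambda\mathbb Z.
$$

For large $\eta$ this happens at least a constant times $\eta$ times. The linearization is that of [3, Section 3] with both coefficients positive, so these solutions are stable.

### 6.2 Cellular automata and exponentially long periods

The register can follow any cellular automaton on about $\nu$ cells. Let $\Gamma$ be a radius-one rule with a quiescent state $0$. As the alphabet take its states together with their ordered pairs, identifying $(0,0)$ with $0$. Put

$$
f(a_1,a_2)=(a_1,a_2),\qquad f\big((a_1,a_2),(a_2,a_3)\big)=\Gamma(a_1,a_2,a_3),
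$$

and define $f$ arbitrarily elsewhere. This is the standard one-way simulation: two steps of

$$
W(k+1,l)=f\big(W(k,l-1),W(k,l)\big)\tag{17}
$$

perform one step of $\Gamma$ and a shift by one cell.

An orbit of $\Gamma$ supported in cells $1,\dots,\nu$ gives a solution of (17) supported in the strip $0\le l-k/2\le\nu+1$. Translation by $(2\nu+1,7\nu+4)$ moves this strip by $6\nu+\frac72$. The translates by multiples of this vector therefore do not interact, and together they again solve (17). Since $2\nu+1$ and $7\nu+4$ are coprime, the resulting array is a function of

$$
j=(7\nu+4)k-(2\nu+1)l,
$$

and (17) becomes (2). For a forward orbit this holds for all large $j$. In particular, Theorem 1.1 applies to any fixed Turing machine working on a tape of length $\nu$.

**Corollary 6.2.** *Suppose $(\omega_1,K_1)\ne(\omega_2,K_2)$. There are a smooth $H$ and $\gamma>0$ such that, for all large $\eta$ and all $\zeta$, system (1) has an exponentially stable drifting periodic solution whose least number of slips exceeds $e^{\gamma\eta}$.*

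*Proof.* Let $\Gamma$ describe a Turing machine which counts cyclically in binary between two end markers. For large $\nu$ it has a periodic orbit on $\nu$ cells with least period $N\ge2^{\nu-3}$.

The array above is invariant under translation by $(2N,N)$, so $(\alpha_j)$ is periodic. If $J$ is its least period, then translation by $(2J,J)$ changes $j$ by a multiple of $J$. It therefore preserves the array as well as each strip. Hence $N$ divides $J$, and Theorem 1.1 applies. ∎

### 6.3 Three identical oscillators

Consider three identical oscillators in a line, with identical links:

$$
\varphi_0'=\sum_{i=1}^2H\big(\varphi_i(t-\eta)-\varphi_0-\zeta\big),\qquad 
\varphi_i'=H\big(\varphi_0(t-\eta)-\varphi_i-\zeta\big),\quad i=1,2 .\tag{18}
$$

**Corollary 6.3.** *The conclusions of Corollaries 6.1 and 6.2 hold for (18). The solutions have $\varphi_1=\varphi_2$, drift relative to $\varphi_0$, and are exponentially stable in the full system.*

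*Proof.* On the invariant subspace $\varphi_1=\varphi_2$, system (18) is (1) with $\omega_i=0$, $K_1=2$ and $K_2=1$. Take $H_0=-1$, so that $v$ describes the outer oscillators.

Consider a return map of one of our periodic solutions, modulo common phase shifts. Within the subspace, Proposition 5.1 says that its $k$th iterate sends a perturbation of size $\delta$ to one of size $O(\delta\vartheta^k)$, with $\vartheta<1$. Hence its derivative there has spectral radius less than one.

An antisymmetric perturbation of the outer oscillators does not affect $\varphi_0$ to first order. It obeys the scalar variational equation for $v$ with $w$ held fixed. It is therefore constant between the windows $I'_m$ and is multiplied by $\Psi_m'(d_m)=q<1$ across each one.

So all Floquet multipliers, other than those of time and phase translation, lie inside the unit circle. Linearized stability for periodic orbits [15, Chapter 10] completes the proof. ∎

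**Remark 6.2.** The two-oscillator examples occur exactly in weakly coupled limit cycle oscillators. Near $|z_k|=1$, let

$$
\dot z_k=\big(1-|z_k|^2\big)z_k+\mathrm i\Big(1+\epsilon\omega_k+\epsilon K_kH\big(\arg z_l(t-\tau)-\arg z_k\big)\Big)z_k,\qquad l\ne k .
$$

The moduli converge to $1$. In slow time, the phase deviations solve (1) with $\eta=\epsilon\tau$ and $\zeta=\tau$. Thus the results hold for every $\epsilon>0$ and all $\tau\ge\eta_0/\epsilon$.

## 7 Conclusions

For the two-oscillator model with a general smooth interaction function, the symmetry assumed in [3] is an exact dividing line. With it, the two frequencies lock for every interaction function and every delay. Without it, a suitable interaction function gives exponentially many stable solutions at every large delay, so the pair stores a number of bits proportional to $\eta$. It can also process them by any prescribed rule. An analysis of phase-locked solutions detects none of this, and the order-reversing resets of [7, 8] are not needed.

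The examples have several limitations. The function $H$ depends on the rule and on the $\omega_i,K_i$, and it is constant on intervals. Its variation is comparable to the effective detuning $\Delta$, so we do not claim that a small perturbation of a given symmetric model behaves in this way. The basins of attraction and the rates of convergence may shrink as $\eta$ grows. We leave open whether a single trigonometric polynomial, such as the sine function or the Morris–Lecar interaction functions of [3], can give exponential multistability in (1) for all large delays.
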